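# The cost of orthogonality in data-driven tight frame construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven tight frame construction of Cai, Ji, Shen and Ye starts from an $\ell_0$ model over all undecimated tight filter banks, and then keeps only the banks of $m^2$ orthogonal filters of size $m\times m$. We ask how much this restriction can raise the optimal value. Over all finitely supported images and all thresholds, the worst-case factor lies between $\lfloor m^2/4\rfloor^2$ and $m^4$, even if the competing filters have the same number, size and norm as the orthogonal ones. If the pixel magnitudes are at most $m^8$ times the threshold, the factor is, up to logarithms, $m^4$ for general competitors and $m^2$ for competitors of equal norm. We then allow orthogonal filters of every size, and compare banks by their ideal thresholding risk in the coefficient domain. Against tight banks of $r\ge2$ filters with prescribed positive norms and unrestricted finite supports, the worst-case factor is exactly the reciprocal of the smallest squared norm. For equal norms, it is the redundancy $r$.

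*Keywords:* Tight frame; Sparse approximation; Orthogonal filter bank; Thresholding

## 1. Introduction

Thresholding restores an image well when few of its coefficients are large. This has led from fixed systems, such as translation-invariant wavelets [3] and framelets [4], to systems learned from the image. Cai, Ji, Shen and Ye [1] proposed to learn a bank $A$ of filters from an image $g$ through the model

$$\min_{v,A}\ \|v-W_Ag\|^2+\lambda^2\|v\|_0,\quad\text{s.t.}\quad W_A^\top W_A=I, \tag{1}$$

where $W_A$ convolves the image with each filter. To make the problem tractable, they took $m^2$ mutually orthogonal filters of size $m\times m$ and of equal norm. The filter update then reduces to one singular value decomposition. Bao, Ji and Shen [2] analyzed the resulting iteration and gave a convergent proximal version.

The analysis in [2] begins after the passage from the general model to the orthogonal one, that is, from their problem (4) to their problem (5). This paper is about that passage. *How much sparsity can be lost by requiring the filters to be orthogonal?* The question concerns global minima, so no improvement of the solver can recover the loss.

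We first keep the filter size fixed. We show that the worst-case ratio of the two optimal values lies between $\lfloor m^2/4\rfloor^2$ and $m^4$. The lower bound uses $m^2$ filters of equal norm, so it is due to orthogonality alone. Its images have very large contrast, by which we mean the ratio of the largest pixel magnitude to $\lambda$. For contrast at most $m^8$, we show that the worst-case ratio is still $m^4$ up to logarithms, but drops to $m^2$ up to logarithms if the competing filters have equal norms.

One may hope to recover the loss with larger patches. To compare different sizes, we scale each threshold by the norm of its filter, as white noise requires. We then determine the worst-case ratio exactly, with no bound on the support of either bank. It is $1/\min_i\|a_i\|^2$, where $a_1,\dots,a_r$, $r\ge 2$, are the competing filters, whose positive norms are prescribed.

## 2. Brief review on the two models and related works

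This section fixes the notation and identifies the earlier ideas that we use.

### 2.1. Tight frames generated by filter banks

Images and filters are finitely supported real arrays on $\mathbb Z^2$. We write $\|\cdot\|$ for the $\ell_2$ norm, $\|\cdot\|_0$ for the number of non-zero entries, $\hat a$ for the Fourier series of $a$, and $\tilde a=a(-\cdot)$. The unit impulse at $t$ is $\delta_t$, and $\Omega_m=\{0,\dots,m-1\}^2$.

A bank $A=(a_1,\dots,a_r)$ has the analysis operator $W_Ag=(a_i*g)_{i=1}^r$. It is *tight* if $W_A^\top W_A=I$, or equivalently if $\sum_i|\hat a_i|^2\equiv1$. In that case $\sum_i\|a_i\|^2=1$. We consider three classes $\mathcal O_m\subset\mathcal E_m\subset\mathcal T_m$:

- $\mathcal T_m$ consists of the tight banks of $m^2$ filters supported in $\Omega_m$;
- $\mathcal E_m$ consists of those whose filters all have norm $1/m$;
- $\mathcal O_m$ consists of the banks $(u_j/m)_j$, where $(u_j)_j$ is an orthonormal basis of $\mathbb R^{\Omega_m}$.

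Up to the factor $1/m$, a bank in $\mathcal O_m$ expands every $m\times m$ patch of $g$ in one orthonormal basis, and every basis arises in this way.

### 2.2. The general model and the orthogonal model

Minimizing (1) over $v$ gives

$$E_\lambda(A;g)=\sum_{i}\sum_{x\in\mathbb Z^2}\min\big\{|(a_i*g)(x)|^2,\lambda^2\big\}.$$

For $g\neq0$ and $\lambda>0$, put $V(\mathcal C)=\min_{A\in\mathcal C}E_\lambda(A;g)$. This is positive for each of the three classes. The optimal value of the general model is $V(\mathcal T_m)$, and that of the model treated in [1,2] is $V(\mathcal O_m)$.

Taking the bank $D=(\delta_t/m)_{t\in\Omega_m}$ and $v=W_Dg_0$ in (1) shows that

$$V(\mathcal O_m)\le\|g-g_0\|^2+m^2\lambda^2\|g_0\|_0\quad\text{for every image }g_0. \tag{2}$$

### 2.3. Related works

Convergence and recovery results for orthogonal patch models and their relatives are given in [2,5,6]. Other authors have enlarged the class of filters. Tai and E [7] optimize numerically over all tight banks, and Chun and Fessler [8] allow rectangular filter matrices. Pfister and Bresler [9] point out that a frame for images need not come from a frame for patches, and report better denoising with general filter banks. These are the works closest to our question. We know of no published bound on the ratio of the optimal values.

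Our proofs borrow several tools. Lemma 3.2 uses Huffman's sequences [10] and the Vandermonde argument behind the BCH bound [11]. Lemma 3.5 applies the method of Rudelson and Vershynin [12] and of Krahmer, Mendelson and Rauhut [13]. Proposition 4.1 uses the classical construction of orthogonal matrices from anticommuting ones, familiar from orthogonal designs [14]. The separation of dense and sparse rows in Lemma 4.3 is standard for depth-two circuits [15].

## 3. The loss for filters of the same size

In this section we compare the three optimal values for a fixed $m\ge2$. The upper bound follows from perfect reconstruction.

**Lemma 3.1.** *For every $g$ and $\lambda$, we have $V(\mathcal O_m)\le m^4V(\mathcal T_m)$.*

**Proof.** Let $(v,A)$ minimize (1) over $\mathcal T_m$, and put $g_0=W_A^\top v$. Then $\|g-g_0\|\le\|W_Ag-v\|$ and $\|g_0\|_0\le m^2\|v\|_0$. Apply (2). □

For the lower bound we construct a periodic texture with an exponential envelope. One filter turns it into a train of spikes, and all the others annihilate it. We begin in one dimension.

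Put $q=m-1$. Choose $d$ with $d(m-d)=\lfloor m^2/4\rfloor$, and put $e=q-d$. If $m$ is odd there are two choices, and we take the one with $e$ even. There is then a factorization

$$z^q+1=P(z)Q(z),\qquad \deg P=d,\quad \deg Q=e,$$

into real monic polynomials such that the zeros of $Q$ are consecutive $q$th roots of $-1$. Indeed, take an arc of roots centered at $1$ if $e$ is even, and at $-1$ if $e$ and $q$ are odd.

**Lemma 3.2.** *For every $\eta>0$ there are filters $a,b$ on $\{0,\dots,q\}$, a sequence $f:\mathbb Z\to\mathbb R$, and numbers $\rho\in(0,1)$ and $\eta'>0$ with the following properties.*

1. *$|\hat a|^2+|\hat b|^2\equiv1$ and $\|a\|^2=1/m$.*
2. *$f(x+q)=\rho^{-q}f(x)$, $b*f=0$, and $a*f$ is supported in $q\mathbb Z$.*
3. *If $u$ is supported in $\{0,\dots,q\}$, $\|u\|\le1$ and $\max_{t<d}|u(t)|\ge\eta$, then $|(u*f)(x)|\ge\eta'$ for at least $m-d$ points $x\in\{0,\dots,q-1\}$.*

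**Proof.** Identify a filter $u$ with the polynomial $\sum_tu(t)z^t$. For small $\rho$, define $\nu\in(0,1)$ and $\beta,\gamma>0$ by

$$\frac{\nu^q}{1+\nu^{2q}}=\frac{q\rho^q}{1+\rho^{2q}},\qquad \beta^2=\frac{q}{m(1+\rho^{2q})},\qquad\gamma^2=\frac1{m(1+\nu^{2q})}.$$

Let $P^*(z)=z^dP(1/z)$ and $Q^*(z)=z^eQ(1/z)$, and put

$$a(z)=\gamma\nu^dP(z/\nu)Q^*(\nu z),\qquad b(z)=\beta(z^q-\rho^q),\qquad h(z)=Q(\rho z/\nu)P^*(\nu\rho z).$$

On the unit circle, $|a(z)|=\gamma|z^q+\nu^q|$. Since $\gamma^2\nu^q=\beta^2\rho^q$, property 1 follows.

Let $f(x)$ be $\rho^{-x}$ times the coefficient of $z^{x\bmod q}$ in $h(z)\bmod(z^q-1)$. Then $(u*f)(x)$ is $\rho^{-x}$ times the same coefficient of $u(\rho z)h(z)\bmod(z^q-1)$. Now $b(\rho z)$ is a multiple of $z^q-1$, and

$$a(\rho z)h(z)=\gamma\nu^d\big(1+(\rho z/\nu)^q\big)\big(1+(\nu\rho z)^q\big)$$

is constant modulo $z^q-1$. This proves property 2.

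We claim that, for small $\rho$, every $u$ as in property 3 has at least $e+1=m-d$ non-zero outputs per period. Suppose not, and take counterexamples along a sequence $\rho\to0$. The coefficient vector of $u(\rho z)$ has norm at least $\eta\rho^{d-1}$, while its entries of degree at least $d$ have modulus at most $\rho^d$. After normalization and passage to a subsequence, it converges to a non-zero polynomial $u_0$ of degree less than $d$.

Also $h(z)\to Q(\theta z)$, where $\theta=q^{-1/q}$. Hence $u_0(z)Q(\theta z)$ is a non-zero polynomial of degree less than $q$ with at most $e$ terms. It vanishes at $e$ points of the form $z_0\omega^j$, $0\le j<e$, where $z_0\ne0$ and $\omega=\exp(2\pi\mathrm i/q)$. These equations form a Vandermonde system with distinct nodes $\omega^x$, where $x$ runs over the exponents that occur. They force all coefficients to vanish, a contradiction.

Fix such a small $\rho$. The $(m-d)$th largest output modulus on $\{0,\dots,q-1\}$ is continuous and positive on the compact set of admissible $u$. This gives $\eta'$. □

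**Theorem 3.3.** *For every $m\ge2$, with suprema over all non-zero images and all $\lambda>0$,*

$$\Big\lfloor\frac{m^2}4\Big\rfloor^2\le\sup\frac{V(\mathcal O_m)}{V(\mathcal E_m)}\le\sup\frac{V(\mathcal O_m)}{V(\mathcal T_m)}\le m^4.$$

**Proof.** Only the first inequality remains. Apply Lemma 3.2 with $\eta=m^{-2}$ to get $a_1,b_1,f_1,\eta_1'$. Let $\Lambda$ be the $\ell_2$ norm of $f_1$ on $[-q,q]$. Apply the lemma again with $\eta=\eta_1'/\Lambda$ to get $a_2,b_2,f_2,\eta_2'$.

For $i=1,2$, the filter $a_i$ and $q$ copies of $b_i/\sqrt q$ form a tight bank of $m$ filters of equal norm. Let $A\in\mathcal E_m$ be the tensor product of these two banks. Put $f(x_1,x_2)=f_1(x_1)f_2(x_2)$, and call the translates of $\Omega_q$ by $q\mathbb Z^2$ *cells*. The bank $A$ gives $f$ at most one non-zero coefficient per cell.

Let $(u_j)$ be any orthonormal basis of $\mathbb R^{\Omega_m}$. Its vectors have total energy $d^2$ on $\Omega_d$. Those with all entries on $\Omega_d$ smaller than $m^{-2}$ in modulus contribute less than $1$ in total. So at least $d^2$ basis vectors have an entry of modulus at least $m^{-2}$ on $\Omega_d$.

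Let $u$ be one of them, and define

$$u^{x_1}(t_2)=\sum_{t_1}u(t_1,t_2)f_1(x_1-t_1),\qquad 0\le x_1<q.$$

Then $\|u^{x_1}\|\le\Lambda$. By property 3, at least $m-d$ values of $x_1$ satisfy $\max_{t_2<d}|u^{x_1}(t_2)|\ge\eta_1'$. Applying property 3 to each such $u^{x_1}/\Lambda$ gives $|u*f|\ge\Lambda\eta_2'$ at $(m-d)^2$ points of $\Omega_q$. By property 2, the same holds in every cell of the positive quadrant.

Let $g$ be the restriction of $f$ to $\Omega_{Nq}$, and let $\lambda=\Lambda\eta_2'/m$. The coefficients of $g$ lie in $(N+1)^2$ cells, and agree with those of $f$ in $(N-1)^2$ of them. Therefore

$$V(\mathcal O_m)\ge\lambda^2(N-1)^2d^2(m-d)^2,\qquad E_\lambda(A;g)\le\lambda^2\big((N-1)^2+4Nq^2m^2\big).$$

Let $N\to\infty$. □

**Remark.** For the sizes $m=8$ and $m=16$ used in [2], the worst-case factors are at least $256$ and $4096$.

### 3.1. Images of polynomial contrast

The images just constructed have very large contrast $\|g\|_\infty/\lambda$. The next lemma shows that large contrast is necessary for a loss of order $m^4$ against filters of equal norm.

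**Lemma 3.4.** *If $\|g\|_\infty\le2^L\lambda$ for an integer $L\ge1$, then $V(\mathcal O_m)\le40m^2L^2V(\mathcal E_m)$.*

**Proof.** Let $A\in\mathcal E_m$ and $S=\{(i,x):|(a_i*g)(x)|>\lambda\}$. Write $E_\lambda(A;g)=\lambda^2|S|+\zeta^2$, where $\zeta$ is the norm of the remaining coefficients.

Tile $\mathbb Z^2$ by $m\times m$ squares. Call a tile *crowded* if it contains the positions of more than $m^2/8$ elements of $S$. There are at most $8|S|/m^2$ crowded tiles. Let $S_1$ be the part of $S$ in crowded tiles, and $S_0$ the rest. Put $K_j=W_A^\top\Pi_{S_j}W_A$, where $\Pi_{S_j}$ is the coordinate projection.

The frame vectors at the positions of a tile $T$ have squared norm $m^{-2}$ and are supported in $T-\Omega_m$. Each pixel lies in at most four such sets. By the Cauchy–Schwarz inequality, $K_0$ has operator norm at most $1/2$.

We have $g=K_0g+K_1g+g'$ with $\|g'\|\le\zeta$, so $g=\sum_{j\ge0}K_0^j(K_1g+g')$. Put $g_0=\sum_{j<L}K_0^jK_1g$. Its support is covered by one square of side $2Lm$ for each crowded tile. Hence $\|g_0\|_0\le32L^2|S|$.

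Since $\|a_i\|_1\le1$, we have $\|K_1g\|\le\sqrt{|S|}\,\|g\|_\infty$. It follows that $\|g-g_0\|\le2\lambda\sqrt{|S|}+2\zeta$. By (2), $V(\mathcal O_m)\le(8+32m^2L^2)E_\lambda(A;g)$. □

For the lower bounds we perturb an impulse by random signs. Put $\ell=\lfloor m/8\rfloor$ and $\Gamma=\{x:x_1\ge m\}$, and write $\|\cdot\|_\Gamma$ for the $\ell_2$ norm on $\Gamma$. Let $\Sigma_s$ be the set of arrays on $\Omega_{2m}$ with norm at most $1$ and at most $s$ non-zero entries. Define

$$\mu(u)=\sum_xu(x)^2\,\#\big\{t\in\{1,\dots,\ell\}^2:x+t\in\Gamma\big\}.$$

In this subsection, $c$ and $C$ denote positive absolute constants.

**Lemma 3.5.** *Let $s=\lfloor cm^2/\log^4m\rfloor$, with $c$ small enough and $m$ large. There is an array $\xi$ of signs on $\{1,\dots,\ell\}^2$ such that, for all $u,v\in\Sigma_s$ with $u$ supported in $\Omega_m$,*

$$\big|\|\xi*u\|_\Gamma^2-\mu(u)\big|\le10^{-3}\ell^2,\qquad|\langle v,\xi*u\rangle|\le10^{-3}\ell.$$

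**Proof.** Take independent uniform signs, so that $\mathbb E\|\xi*u\|_\Gamma^2=\mu(u)$. For a subset $\mathcal X$ of a normed space, let $N(\mathcal X,t)$ be its covering number, and put $J(\mathcal X)=\int_0^\infty\sqrt{\log N(\mathcal X,t)}\,dt$. We use two known estimates.

- Dudley's inequality: if $\mathcal Y\ni0$ is a set of vectors with the Euclidean norm, then $\mathbb E\sup_{y\in\mathcal Y}|\langle\xi,y\rangle|\le CJ(\mathcal Y)$.
- The entropy form of [13, Theorem 1.4]: let $\mathcal X=-\mathcal X$ be a set of matrices of Frobenius norm at most $F$, and compute $J$ in the operator norm. Then
$$\mathbb E\sup_{X\in\mathcal X}\big|\|X\xi\|^2-\mathbb E\|X\xi\|^2\big|\le C\big(FJ(\mathcal X)+J(\mathcal X)^2\big).$$

Give $\Sigma_s$ the operator norm $\|u\|_*$ of cyclic convolution by $u$ on $\mathbb Z_{2m}^2$. This is the largest modulus of the discrete Fourier transform of $u$. As in [12,13], Maurey's bound gives $\log N(\Sigma_s,t)\le Cst^{-2}\log^2m$, and the volume bound gives $\log N(\Sigma_s,t)\le Cs\log(2m/t)$ for $t\le1$. Since $\|u\|_*\le\sqrt s$ on $\Sigma_s$,

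$$J(\Sigma_s)\le C\sqrt s\log^2m\le C\sqrt c\,m.$$

The convolution $\xi*u$ does not wrap around in $\mathbb Z_{2m}^2$. The map $\xi\mapsto(\xi*u)|_\Gamma$ depends linearly on $u$, has operator norm at most $\|u\|_*$, and has Frobenius norm at most $\ell$. Moreover, $\langle v,\xi*u\rangle=\langle\xi,v*\tilde u\rangle$, and cyclic convolution satisfies

$$\|v*\tilde u-v'*\tilde u'\|\le\|u-u'\|_*+\|v-v'\|_*\quad\text{on }\Sigma_s.$$

The two expected suprema are thus at most $C\sqrt c\,m^2$ and $C\sqrt c\,m$. For small $c$, Markov's inequality gives the required $\xi$. □

**Theorem 3.6.** *For every $m\ge2$, with suprema over $0<\|g\|_\infty\le m^8\lambda$,*

$$\frac{c\,m^4}{\log^4m}\le\sup\frac{V(\mathcal O_m)}{V(\mathcal T_m)}\le m^4,\qquad\frac{c\,m^2}{\log^4m}\le\sup\frac{V(\mathcal O_m)}{V(\mathcal E_m)}\le Cm^2\log^2m.$$

**Proof.** The upper bounds follow from Lemmas 3.1 and 3.4. Both ratios are at least $1$, so we may assume that $m$ is large. Take $\xi$ and $s$ from Lemma 3.5, and put

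$$f=\xi-\tilde\xi,\qquad\epsilon=m^{-6},\qquad g=\delta_0+\epsilon f,\qquad\lambda=\frac{\epsilon}{300m}.$$

Then $\|f\|_1\le m^2$ and $\|g\|_\infty=1\le m^8\lambda$.

We first construct the competing banks. Write $\epsilon\hat f=\mathrm i\tau$, where $\tau$ is real and odd. Let $\eta=m^{-16}$, and define $a$ by $\hat a=\sqrt{1-\eta}\,(1-\mathrm i\tau-\tau^2/2)$. Then

$$1-|\hat a|^2=\eta-(1-\eta)\tau^4/4.$$

The coefficients of $\tau^4$ have $\ell_1$ norm at most $\eta$. So the constant coefficient on the right is at least the sum of the moduli of the others. Consequently $1-|\hat a|^2$ is a non-negative combination of $1$ and of functions $|1\pm\exp(\mathrm it\cdot\omega)|^2$, one for each pair $\pm t\neq0$ in $[-4\ell,4\ell]^2$.

This completes $a$ to a tight bank with at most $m^2/2+m+2\le m^2$ filters. Each fits in $\Omega_m$ after a translation, which does not affect $E_\lambda$. Pad the bank with zero filters.

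The coefficient $(a*g)(0)=\sqrt{1-\eta}\,(1+\epsilon^2\|f\|^2/2)$ has square at least $(1-\eta)\|g\|^2$. All other coefficients therefore have total energy at most $2\eta\le\lambda^2$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. Applied to the Gram matrix of the filters, this gives an orthogonal mixing of the bank that lies in $\mathcal E_m$. The mixing spreads the large coefficient over at most $m^2$ entries and preserves the energy of the remainder. Hence

$$V(\mathcal T_m)\le2\lambda^2,\qquad V(\mathcal E_m)\le(m^2+1)\lambda^2. \tag{3}$$

Next, let $B=\{x\in\Omega_m:x_1\ge m-\ell/2\}$. Since $|B|\ge m^2/20$, every orthonormal basis has at least $m^2/40$ vectors $u$ with $\|u\|_B^2\ge1/40$. We claim that, for each of them, $u*g$ has more than $s$ entries of modulus at least $\epsilon/300$.

If more than $s$ entries of $u$ exceed $2\epsilon m^2$ in modulus, the claim follows from $\|u*g-u\|_\infty\le\epsilon m^2$.

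Otherwise, let $u'\in\Sigma_s$ retain just those entries. Then $\|u-u'\|\le2\epsilon m^3$, so $\|\xi*(u-u')\|\le2/m$ and $\mu(u')\ge\ell^2/100$. By Lemma 3.5, $\xi*u'$ has energy at least $0.009\,\ell^2$ on $\Gamma$, and at most $10^{-6}\ell^2$ on any $s$ points. Thus $\xi*u$ keeps energy at least $\ell^2/200$ on $\Gamma$ after its $s$ largest entries there are removed. It has at most $4m^2$ non-zero entries, so the next largest has modulus at least $1/300$. Since $u*g=\epsilon\,\xi*u$ on $\Gamma$, the claim follows.

We conclude that $V(\mathcal O_m)\ge\lambda^2sm^2/40$. Together with (3), this proves both lower bounds. □

## 4. The loss for orthogonal filters of any size

We now let the orthogonal bank use patches as large as it wishes. White noise of level $\sigma$ has level $\sigma\|a_i\|$ in the $i$th channel. We therefore compare banks by the ideal thresholding risk of Donoho and Johnstone [16], taken in the coefficient domain:

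$$R_\sigma(A;g)=\sum_i\sum_x\min\big\{|(a_i*g)(x)|^2,\sigma^2\|a_i\|^2\big\},\qquad R^*_\sigma(g)=\inf_{M\ge1}\ \min_{D\in\mathcal O_M}R_\sigma(D;g).$$

For $r$ filters of equal norm, $R_\sigma=E_{\sigma/\sqrt r}$. In that case this is still the objective of (1).

**Proposition 4.1.** *For every tight bank $A$ of non-zero filters, every image $g$ and every $\sigma>0$,*

$$R_\sigma^*(g)\le E_\sigma(A;g)\le\frac{R_\sigma(A;g)}{\min_i\|a_i\|^2}.$$

**Proof.** The second inequality holds term by term. For the first, translate $g$ and the $r$ filters into $\Omega_N$, and let $L\ge2N$. On $\mathbb Z_L^2$, let $A_i$ be convolution by $a_i$. Let $\Phi$ be the real orthogonal circulant with symbol $\overline{\hat g}/\hat g$, taken to be $1$ where $\hat g=0$. Then $A_i^\top\Phi g$ is the reflection of $A_ig$.

On the space with orthonormal basis $\{e_S:S\subset\{1,\dots,r\}\}$, put

$$F_ie_S=(-1)^{\#\{j\in S:\,j<i\}}e_{S\cup\{i\}}\quad(i\notin S),\qquad F_ie_S=0\quad(i\in S).$$

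These matrices satisfy $F_iF_j+F_jF_i=0$ and $F_i^\top F_j+F_jF_i^\top=\delta_{ij}I$. Since circulants commute, $K=\sum_iF_i\otimes A_i$ satisfies $K^2=0$ and $K^\top K+KK^\top=I$. Hence

$$U=K+K^\top(I\otimes\Phi)$$

is orthogonal. If $g'$ is a translate of $g$, then $U(e_S\otimes g')$ has one block for each $i$, equal to $\pm A_ig'$ or $\pm A_i^\top\Phi g'$, and its other blocks vanish. Up to signs and order, its non-zero entries are those of $W_Ag$.

Put $M=2^rL$, and split $\Omega_M$ into $4^r$ squares of side $L$. The rows of a direct sum of $2^r$ copies of $U$ give an orthonormal basis for $M\times M$ patches, and thus a bank $D\in\mathcal O_M$.

Of the $(M+N-1)^2$ patches that meet $\Omega_N$, exactly $4^r(L-N+1)^2$ contain it within one square. Each of these contributes $M^{-2}E_\sigma(A;g)$ to $R_\sigma(D;g)$. Each of the others contributes at most $M^{-2}\|g\|^2$. Let $L\to\infty$. □

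### 4.1. Sharpness of the bound

We construct an image whose autocorrelation matrix has no factor much sparser than the obvious one. Let $G$ be an abelian group of order $n$. Suppose that $t_1,\dots,t_k\in G$, $k\ge2$, satisfy the following condition:

$$t_{i_1}+t_{i_2}+t_{i_3}+t_{i_4}\ \text{ determines the multiset }\ \{i_1,i_2,i_3,i_4\}. \tag{4}$$

Call $x,y\in G$ *adjacent* if $y-x=t_i-t_j$ with $i\ne j$. By (4), the pair $(i,j)$ is unique.

**Lemma 4.2.** *A set $S\subset G$ with $|S|\le Kk$ contains at most $|S|\,k(k+4K)/(k-1)$ ordered adjacent pairs.*

**Proof.** For $x\in S$, let $N_x=\{(i,j):i\neq j,\ x+t_i-t_j\in S\}$ and $d_x=|N_x|$. Let $\alpha_i$ and $\alpha'_j$ count the elements of $N_x$ with first index $i$ and second index $j$, respectively. Both are at most $k$. So the number of ordered pairs of elements of $N_x$ sharing a first or a second index is at most

$$\sum_{(i,j)\in N_x}(\alpha_i+\alpha_j')\le\sum_{(i,j)\in N_x}\Big(k+\frac{\alpha_i\alpha_j'}k\Big)\le kd_x+\frac{d_x^2}k.$$

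Any other pair $(i,j),(i',j')$ gives points $y,y'\in S$ with

$$y-y'=(t_i+t_{j'})-(t_j+t_{i'}).$$

The multisets $\{i,j'\}$ and $\{j,i'\}$ are disjoint, so by (4) they are determined by $y-y'$. Each $(y,y')$ therefore arises at most four times as $x$ varies. Hence

$$\sum_{x\in S}\big((1-1/k)d_x^2-kd_x\big)\le4|S|^2.$$

By convexity, the mean $\bar d$ of the $d_x$ satisfies $(1-1/k)\bar d^{\,2}-k\bar d\le4Kk$. Either $\bar d<k$, or division by $\bar d$ gives $(1-1/k)\bar d\le k+4K$. Both cases give the claim. □

**Lemma 4.3.** *Let $0<w\le1/2$, $0<\epsilon<1/3$, $K=(4/(w\epsilon))^4$ and $k\ge6K/\epsilon$. Let $P$ be convolution on $G$ by $\sum_j\delta_{t_j}$, and let $H=P^\top P+\beta^2I$ with $\beta^2\le2k/w$. If $C,Z\in\mathbb R^{n\times n}$ satisfy*

$$C^\top C=H,\qquad\|Z-C\|_F\le\frac\epsilon6\sqrt{\frac{wn}k},$$

*then $\|Z\|_0\ge(1-3\epsilon)kn$.*

**Proof.** We may assume that $\|Z\|_0\le kn$. Call a row *dense* if $Z$ has more than $Kk$ non-zero entries in it, and *sparse* otherwise. There are at most $n/K$ dense rows. Subscripts $1$ and $0$ denote restriction to the dense and sparse rows, respectively.

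Let $B$ be the zero-one matrix of the ordered adjacent pairs that do not lie in the support of any row of $Z_0$. Its operator norm is at most $k^2$, and $\|B\|_F\le k\sqrt n$. Since $H$ equals $1$ on adjacent pairs and $\langle B,Z_0^\top Z_0\rangle=0$,

$$\|B\|_0=\langle B,C_1^\top C_1\rangle+\langle B,C_0^\top C_0-Z_0^\top Z_0\rangle. \tag{5}$$

By (4), $\operatorname{tr}\big((P^\top P)^4\big)\le24k^4n$. Hence $(\operatorname{tr}H^4)^{1/4}\le4kn^{1/4}/w$. The matrix $C_1^\top C_1$ has rank at most $n/K$ and satisfies $0\preceq C_1^\top C_1\preceq H$. The Cauchy–Schwarz inequality for its squared eigenvalues gives

$$\|C_1^\top C_1\|_F\le(n/K)^{1/4}(\operatorname{tr}H^4)^{1/4}\le\epsilon k\sqrt n.$$

So the first term of (5) is at most $\epsilon k^2n$. Since $\|C\|_F^2=(k+\beta^2)n\le3kn/w$ and $\|Z\|_F\le2\|C\|_F$, the second is at most

$$k^2\|Z-C\|_F\big(\|C\|_F+\|Z\|_F\big)\le\epsilon k^2n.$$

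The sparse rows thus cover at least $k(k-1)n-2\epsilon k^2n$ ordered adjacent pairs. Applying Lemma 4.2 to their supports yields

$$\frac{\|Z\|_0}{kn}\ge\Big(1-2\epsilon-\frac1k\Big)\frac{k-1}{k+4K}\ge1-2\epsilon-\frac{4K+2}k\ge1-3\epsilon.\qquad\square$$

The next lemma realizes $H$ approximately, using an exactly tight bank with a prescribed norm. Let $p=\sum_{j=1}^k\delta_{5^j}$ on $\mathbb Z$.

**Lemma 4.4.** *For $0<w\le1/2$ and $\sigma>0$, there are finitely supported real sequences $a,b,g$ and a number $\beta\in(0,\sqrt{2k/w}\,]$ such that*

$$|\hat a|^2+|\hat b|^2\equiv1,\qquad\|a\|^2=w,\qquad|\hat a\hat g-\hat p|^2+|\hat b\hat g-\beta|^2\le\sigma^2\ \text{ everywhere}.$$

**Proof.** Put

$$y_\beta=\sqrt{|\hat p|^2+\beta^2},\qquad\phi_\beta=\frac{\hat p}{|\hat p|}\arctan\frac{|\hat p|}\beta,\qquad X(\phi)=\begin{pmatrix}0&-\bar\phi\\ \phi&0\end{pmatrix},$$

with $\phi_\beta=0$ where $\hat p=0$. The first column of $\exp X(\phi_\beta)$ is $(\beta,\hat p)^\top/y_\beta$.

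The mean of $|\hat p|^2/y_\beta^2$ is at most $w/2$ at $\beta_1=\sqrt{2k/w}$. It tends to $1$ as $\beta\to0$, so it exceeds $3/4$ at some $\beta_0\in(0,\beta_1)$.

The Fejér means $\sum_tc_t(\beta)e^{\mathrm it\omega}$ of $\phi_\beta$ have real coefficients and converge uniformly in $\omega$ and $\beta\in[\beta_0,\beta_1]$. Take a mean of high order and then a large integer $N$. By the Lie product formula,

$$\Big(\prod_t\exp\big(N^{-1}c_t(\beta)X(e^{\mathrm it\omega})\big)\Big)^N$$

is then uniformly as close to $\exp X(\phi_\beta)$ as we wish. Each factor equals $\cos(c_t/N)I+\sin(c_t/N)X(e^{\mathrm it\omega})$. It is unitary, and its entries are trigonometric polynomials with real coefficients.

The first column $(\hat b_\beta,\hat a_\beta)^\top$ of the product therefore defines a tight bank that depends continuously on $\beta$. If the approximation is close enough, then $\|a_{\beta_0}\|^2>w>\|a_{\beta_1}\|^2$. Choose $\beta$ with $\|a_\beta\|^2=w$, and let $\hat g$ be a Fejér mean of $y_\beta$. Since $y_\beta$ is uniformly bounded for $\beta\le\beta_1$, sufficiently close approximations give the last inequality. □

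**Theorem 4.5.** *Let $r\ge2$, and let $w_1,\dots,w_r>0$ have sum $1$. Then*

$$\sup\frac{R^*_\sigma(g)}{R_\sigma(A;g)}=\frac1{\min_iw_i},$$

*where the supremum is over all non-zero images $g$, all $\sigma>0$, and all tight banks of $r$ finitely supported filters with $\|a_i\|^2=w_i$. For filters of equal norm, the supremum is $r$.*

**Proof.** Proposition 4.1 gives the upper bound. For the lower bound, assume that $w=w_1$ is the smallest weight. Choose $\epsilon$ and $k$ as in Lemma 4.3, and put $\sigma=\epsilon\sqrt w/(12k)$. Take $a,b,g,\beta$ from Lemma 4.4, and place the sequences on the horizontal axis of $\mathbb Z^2$.

The filters $a_1=a$ and $a_i=\sqrt{w_i/(1-w)}\,b$, $i\ge2$, form a tight bank $A$ with the prescribed norms. Keep the $k$ coefficients of the first channel on the support of $p$, and the coefficient at the origin in each other channel. The rest have energy at most $\sigma^2$. Thus

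$$R_\sigma(A;g)\le\sigma^2(wk+2). \tag{6}$$

Let $D\in\mathcal O_M$ for any $M$. We show that

$$R_\sigma(D;g)\ge(1-3\epsilon)k\sigma^2. \tag{7}$$

We may assume that $R_\sigma(D;g)\le k\sigma^2$. Let $L>4\cdot5^k$ be a multiple of $M$, large enough that convolutions of $g$ with the filters of $D$ do not wrap around in $G=\mathbb Z_L^2$. By uniqueness of base-five expansions, the points $t_j=(5^j,0)$ satisfy (4).

Tiling $G$ with copies of the patch basis gives an orthogonal matrix $O$ of order $n=L^2$. Let $T$ be convolution by $g$ on $G$. Then $OT$ lists the coefficients of every non-zero patch $n/M^2$ times. If $Z$ is obtained by hard thresholding $OT$ at $\sigma$, it follows that

$$\sigma^2\|Z\|_0+\|OT-Z\|_F^2=nR_\sigma(D;g)\le nk\sigma^2. \tag{8}$$

Write $T=\Psi|T|$, where $\Psi$ is a real orthogonal circulant and $|T|$ has symbol $|\hat g|$. Lemma 4.4 gives $\big||\hat g|-(|\hat p|^2+\beta^2)^{1/2}\big|\le\sigma$. So $C=O\Psi H^{1/2}$ satisfies $C^\top C=H$ and $\|C-OT\|_F\le\sigma\sqrt n$. By (8),

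$$\|Z-C\|_F\le2\sigma\sqrt{kn}=\frac\epsilon6\sqrt{\frac{wn}k}.$$

Lemma 4.3 and (8) now give (7). By (6), the supremum is at least $(1-3\epsilon)k/(wk+2)$. Let $k\to\infty$ and then $\epsilon\to0$. □

## 5. Discussion on image denoising

Suppose that $g$ is observed in white noise of level $\sigma$, and that an oracle keeps the coefficients whose clean magnitudes exceed their noise level. For a tight bank $A$, the mean squared error of the synthesized image is at most $R_\sigma(A;g)$. For $D\in\mathcal O_M$, the quantity $R_\sigma(D;g)$ is exactly the oracle risk of the corresponding block basis, averaged over the $M^2$ positions of the grid. By Theorem 4.5, a frame of redundancy $r$ can beat this average by a factor arbitrarily close to $r$, for all block bases at once. Averaging the estimates themselves, as in [1,3], can reduce the error further. Our lower bounds therefore concern the learning objective, and do not bound the PSNR of the final estimate.

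The extremal images are constructed for the purpose, and we make no claim about typical photographs. The banks in Theorems 3.3 and 4.5 may contain proportional filters. In Section 4, the lower bound uses long filters and the upper bound uses patches larger than the image. We have not determined the asymptotic constant in Theorem 3.3, for which the bounds are $1/16$ and $1$, or the exact logarithmic factors in Theorem 3.6.

## References

[1] J.-F. Cai, H. Ji, Z. Shen, G.-B. Ye, Data-driven tight frame construction and image denoising, Appl. Comput. Harmon. Anal. 37 (2014) 89–105.

[2] C. Bao, H. Ji, Z. Shen, Convergence analysis for iterative data-driven tight frame construction scheme, Appl. Comput. Harmon. Anal. 38 (2015) 510–523.

[3] R. Coifman, D. Donoho, Translation-invariant de-noising, in: Wavelets and Statistics, Lecture Notes in Statistics, vol. 103, Springer, 1995, pp. 125–150.

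[4] A. Ron, Z. Shen, Affine systems in $L_2(\mathbb R^d)$: the analysis of the analysis operator, J. Funct. Anal. 148 (1997) 408–447.

[5] S. Ravishankar, Y. Bresler, $\ell_0$ sparsifying transform learning with efficient optimal updates and convergence guarantees, arXiv:1501.02859.

[6] G. Liang, G. Zhang, S. Fattahi, R.Y. Zhang, Simple alternating minimization provably solves complete dictionary learning, arXiv:2210.12816.

[7] C. Tai, W. E, Multiscale adaptive representation of signals: I. The basic framework, arXiv:1507.04835.

[8] I.Y. Chun, J.A. Fessler, Convolutional analysis operator learning: acceleration and convergence, arXiv:1802.05584.

[9] L. Pfister, Y. Bresler, Learning filter bank sparsifying transforms, arXiv:1803.01980.

[10] D.A. Huffman, The generation of impulse-equivalent pulse trains, IRE Trans. Inform. Theory 8 (1962) 10–16.

[11] F.J. MacWilliams, N.J.A. Sloane, The Theory of Error-Correcting Codes, North-Holland, 1977.

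[12] M. Rudelson, R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math. 61 (2008) 1025–1045.

[13] F. Krahmer, S. Mendelson, H. Rauhut, Suprema of chaos processes and the restricted isometry property, Comm. Pure Appl. Math. 67 (2014) 1877–1904.

[14] V. Tarokh, H. Jafarkhani, A.R. Calderbank, Space-time block codes from orthogonal designs, IEEE Trans. Inform. Theory 45 (1999) 1456–1467.

[15] S. Jukna, I. Sergeev, Complexity of linear Boolean operators, Found. Trends Theor. Comput. Sci. 9 (2013) 1–123.

[16] D.L. Donoho, I.M. Johnstone, Ideal spatial adaptation by wavelet shrinkage, Biometrika 81 (1994) 425–455.
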